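# The Distance-$l$ Matrix of the Block Model Beyond the Typical Distance

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Below the Typical Distance
3. Reaching All Distances: Decoupling
4. Locating the Communities

## 1 Introduction

A spectral clustering method turns a graph into a matrix and looks for communities among the leading eigenvectors. For sparse graphs, one matrix that provably works records the pairs of vertices at distance exactly $l$. The published proofs need $l$ to be so small that every $l$-neighborhood is almost a tree.

This paper removes that restriction and finds the value of $l$ at which the communities leave the leading eigenvectors. That value is larger than the typical distance between two vertices.

### 1.1 The Stochastic Block Model (SSBM)

**Definition 1** (Stochastic Block Model). *Fix $a,b>0$. In $\mathsf{SSBM}(n,a/n,b/n)$, each vertex $u\in[n]$ has an independent uniform label $X_u\in\{\pm1\}$. Given the labels, pairs are joined independently, with probability $a/n$ if their labels agree and $b/n$ otherwise.*

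Write $G$ for the graph, $\alpha=(a+b)/2$ and $\beta=(a-b)/2$. Weak recovery, which means labelling a fraction $\frac12+\Omega(1)$ of the vertices correctly up to a global sign, is possible exactly when $\beta^2>\alpha$ [10, 11, 12]. We assume this Kesten–Stigum condition throughout. Let
$$\theta=\frac{\log|\beta|}{\log\alpha}\in(\tfrac12,1),$$
and let $\alpha_*\in(0,1)$ solve $\alpha_*e^{-\alpha_*}=\alpha e^{-\alpha}$.

### 1.2 Distance matrices

**Definition 2** (Distance matrices). *Let*
$$C^{(l)}_{uv}=1(d_G(u,v)=l),\qquad A^{(l)}_{uv}=1(d_G(u,v)\le l),\qquad F^{(l)}_{uv}=1(d_G(u,v)>l).$$
*Let $B^{(l)}_{uv}$ count the paths of length $l$ from $u$ to $v$. All paths in this paper are self-avoiding.*

Take $l=\lfloor c\log_\alpha n\rfloor$. For $c<1/4$, Massoulié [10] showed that the top two eigenvectors of $B^{(l)}$ align with $B^{(l)}\vec1$ and $B^{(l)}X$, and that the other eigenvalues are $O(n^\varepsilon\alpha^{l/2})$. Boix [5, Theorem 15] proved the same for $C^{(l)}$. Abbe, Boix-Adserà, Ralli and Sandon [1] also treated the graph power $A^{(l)}$, and replaced $n^\varepsilon$ by a power of $\log n$, again for $c<1/4$. Stephan and Massoulié [17] allowed more communities, for $c<1/12$.

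We will see that the directions of $B^{(l)}\vec1$ and $B^{(l)}X$ do not depend on $c<1/4$ asymptotically. So we fix the reference vectors
$$W^*=\alpha^{-h}B^{(h)}\vec1,\qquad Y^*=\beta^{-h}B^{(h)}X,\qquad h=\lfloor\tfrac15\log_\alpha n\rfloor .$$

### 1.3 Regimes of $l$

The typical distance in the giant component corresponds to $c=1$, and its diameter to $c=1+2\log\alpha/\log(1/\alpha_*)$ [6].

**Definition 3** (Noise and signal exponents). *Let*
$$\kappa_0=\frac{\min(c,1)}2,\qquad \kappa=\begin{cases}c\theta,&c\le1,\\[2pt] \theta-\dfrac{(c-1)\log(1/\alpha_*)}{2\log\alpha},&c\ge1.\end{cases}$$

Then $\kappa>\kappa_0$ if and only if
$$c<c^*:=1+\frac{\log(\beta^2/\alpha)}{\log(1/\alpha_*)}.$$

Our main result, Theorem 22, applies to $C^{(l)}$ and $A^{(l)}$ for every $c>0$. Only $O(\log^4n)$ eigenvalues exceed $n^{\kappa_0+\varepsilon}$ in absolute value. If $c<c^*$, the span of their eigenvectors asymptotically contains $Y^*$, which is carried by eigenvalues of size $n^{\kappa+o(1)}$. If $c\ge c^*$, that span is asymptotically orthogonal to the labels. Note that $c^*>1$ everywhere above the Kesten–Stigum threshold.

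For $c\ge1$ we locate the communities in a small eigenspace. We do not claim that a single eigenvector carries them.

### 1.4 Overview of Paper

In Section 2, we approximate $F^{(l)}$ in operator norm by the entrywise exponential of a rank-two matrix, for $c<1$. Exponential formulas of this kind are known for the law of a single distance [8]. The proof combines the path expansion of [10] with norm bounds for graph matrices in the spirit of [2].

In Section 3, we extend the approximation to all $l$. The expansion of Section 2 is in powers of $\alpha^l/n$ and cannot reach $c=1$, so this takes a different argument. We cut out small neighborhoods, treat their boundaries as independent random sets, and undo the cutting by polynomial interpolation.

In Section 4, we deduce the main theorem.

**Notation.** $\tilde O$ hides powers of $\log n$. An event has *overwhelming* probability if it fails with probability $O(n^{-C})$ for every $C$. We write $\|\cdot\|$ for operator and Euclidean norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a vector $W$ and a set $\omega$, let $W(\omega)=\sum_{x\in\omega}W_x$. For $\mu\in\{\alpha,\beta\}$, let $[\mu]_j=\sum_{t=-\infty}^j\mu^t=\mu^{j+1}/(\mu-1)$.

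## 2 Below the Typical Distance

Here and in Sections 3.2 and 3.3, we condition on labels with $|\sum_uX_u|\le\sqrt n\log n$, which holds with overwhelming probability. Fix $\zeta\in(0,1)$ and put
$$L=\lfloor(1-\zeta)\log_\alpha n\rfloor,\qquad \eta=\alpha^L/n\asymp n^{-\zeta}.$$
Let $p_{xy}=(\alpha+\beta X_xX_y)/n$ and $\xi_{xy}=1(xy\in G)-p_{xy}$. For an edge set $S$, let $\xi_S=\prod_{e\in S}\xi_e$. Put $\varphi_\alpha=\vec1$ and $\varphi_\beta=X$.

**Definition 4.** *Let $\Xi^\mu_t(x)=\sum_P\xi_P\,\varphi_\mu(\text{last vertex of }P)$, summed over the paths $P$ of length $t$ from $x$ in the complete graph. Set*
$$W_x=\sum_{t=0}^L\alpha^{-t}\Xi^\alpha_t(x),\qquad Y_x=\sum_{t=0}^L\beta^{-t}\Xi^\beta_t(x),\qquad \Lambda^{(j)}=\frac{[\alpha]_jWW^T+[\beta]_jYY^T}{n}.$$

Informally, the number of paths of length at most $j$ from $x$ to $y$ behaves like a Poisson variable of mean $\Lambda^{(j)}_{xy}$. Powers and exponentials of $\Lambda^{(j)}$ are always taken entrywise.

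### 2.1 Counting subgraphs

For a graph $H$, let $|H|$ be its number of edges, $\mathrm{cc}(H)$ its number of components, and $\nu(H)=|H|-|V(H)|+\mathrm{cc}(H)$ its cycle rank. An *end* is a vertex of degree at most one. Define
$$g(H)=|H|-L\nu(H),\qquad \mathrm{wt}(H)=n^{\mathrm{cc}(H)-\nu(H)}\alpha^{|H|}=n^{\mathrm{cc}(H)}\eta^{\nu(H)}\alpha^{g(H)}.$$

**Lemma 5.** *The following hold for graphs with at most $\log^3n$ vertices.*

*(i) There are $(\log n)^{O(1+e+\nu)}$ isomorphism types with at most $e$ ends and cycle rank $\nu$. Each has $(\log n)^{O(1+e+\nu)}$ automorphisms and satisfies $\sum_x(\deg x-2)_+\le2e+2\nu$.*

*(ii) A graph of cycle rank $\nu$ has at most $2^\nu$ edge subsets with a given set of odd-degree vertices. Consider $q$-tuples of graphs, each with $O(\tau)$ ends, odd-degree vertices and marked vertices, where $\tau\ge1$. Those whose union has cycle rank $\nu$ fall into at most $(\log n)^{O(q\tau)}(2^q(\log n)^{O(1)})^\nu$ types.*

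*(iii) Let $S\subseteq H$ be a subgraph, possibly empty, and fix an injection $V(S)\to[n]$. The sum of $\prod_{e\in H\setminus S}p_e$ over its injective extensions to $V(H)$ is at most $2^{1+\mathrm{cc}(S)+\nu(H)}\mathrm{wt}(H)/\mathrm{wt}(S)$.*

*Proof.* (i) Deleting $\nu$ edges leaves a forest with at most $e+2\nu$ ends. The forest is built from at most that many paths, each described by its length and its point of attachment, if any. An automorphism is determined by the images of the deleted edges and of the ends of the forest. The last statement follows from $\sum_x(\deg x-2)\le2\nu$.

(ii) Two such subsets differ by an element of the cycle space. To describe a tuple, describe its union by (i). Then give the ends, odd vertices, marks and edges of each member.

(iii) Place the new vertices one at a time, along an edge from an already placed vertex whenever possible. Such a step contributes at most $\alpha+\tilde O(n^{-1/2})$. Starting a new component contributes at most $n$. At most $\mathrm{cc}(S)+\nu(H)$ edges of $H\setminus S$ remain, and each contributes at most $2\alpha/n$. □

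We also need a more exact version of (iii). Consider the paths of length $r=O(\log n)$ from $x$ to $y$ whose interiors avoid $O(\log n)$ given vertices. Grouping them by their label sequences gives
$$\sum_P\prod_{e\in P}p_e=(1+\tilde O(n^{-1/2}))\,\frac{\alpha^r+\beta^rX_xX_y}{n}.\tag{1}$$

**Lemma 6.** *Fix $q$, and let $1\le t,h\le\log_\alpha n$.*

*(i) For every set $\omega$, $\|\sum_{x\in\omega}\Xi^\mu_t(x)\|_{2q}=\tilde O(|\omega|^{1/2}\alpha^{t/2})$.*

*(ii) $\|(B^{(h)}\varphi_\mu)_x-\sum_{t=0}^h\mu^{h-t}\Xi^\mu_t(x)\|_{2q}=\tilde O(\alpha^hn^{-1/2})$.*

*(iii) For $z\ne x$, the sum of the terms of $W_x$ (or $Y_x$) whose path visits $z$ has $L^2$ norm $O(n^{-1/2})$.*

*Proof.* We have $\mathbb E\xi_e=0$ and $|\mathbb E\xi_e^k|\le p_e$, so a moment only involves tuples that cover each of their edges at least twice.

(i) The union of $2q$ such paths has at most $qt$ edges and at most $q$ components, each meeting $\omega$. Fix a starting vertex in each component, apply Lemma 5(ii) and (iii), and sum over the cycle rank. The moment is $\tilde O(|\omega|^q\alpha^{qt})$.

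(ii) Write each edge indicator along the path as $\xi+p$, and let $S$ be the set of positions at which $\xi$ is chosen. Suppose $S$ has $f$ segments not containing $x$. There are $(\log n)^{O(1+f)}$ such $S$. By Lemma 5, each resulting monomial in $\xi$ has coefficient at most $(\log n)^{O(1+f)}n^{-f}\alpha^{h-|S|}$.

A doubly covered union of $2q$ copies of $S$ has at most $q|S|$ edges, and at most $qf$ components avoiding $x$. So the term of $S$ has norm at most $(\log n)^{O(1+f)}n^{-f/2}\alpha^{h-|S|/2}$. This handles $f\ge1$. If $f=0$ and $|S|=t$, then by (1) the rest of the path sums to $\mu^{h-t}\varphi_\mu(y)+\tilde O(\alpha^{h-t}n^{-1/2})$, where $y$ is the last vertex of $S$. The same moment bound handles this error.

(iii) The terms are orthogonal, with total variance $\sum_t\mu^{-2t}O(t\alpha^t/n)=O(1/n)$. □

By (i), for each fixed $q$,
$$\|W(\omega)-|\omega|\|_q+\|Y(\omega)-X(\omega)\|_q=\tilde O(|\omega|^{1/2}).\tag{2}$$
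Together with (ii), this shows that with overwhelming probability
$$-n^{-1/3}\le W_x\le n^{\zeta/5}\quad\text{and}\quad|Y_x|\le n^{\zeta/5}\quad\text{for all }x.\tag{3}$$
Parts (i) and (ii) also show that, with high probability, $Y$ and $\beta^{-h}B^{(h)}X$ are within $o(\sqrt n)$ of $Y^*$ whenever $\Omega(\log n)\le h\le\log_\alpha n$. The same holds for $W$, $\alpha^{-h}B^{(h)}\vec1$ and $W^*$.

### 2.2 Norms of diagram matrices

**Definition 7** (Diagram). *A diagram consists of a graph $H$ with two distinct terminals and a set $S$ of its edges. The graph has $O(\log n)$ edges and $O(1)$ ends, and each component contains a terminal. We view $S$ as a graph containing both terminals. Let $f$ be the number of components of $S$ with no terminal, and let $\tau=1+f+\nu(H)$.*

*A matrix of the diagram has the form*
$$M_{uv}=\sum_\iota\psi(\iota)\prod_{e\in S}\xi_{\iota(e)}\prod_{e\in H\setminus S}p_{\iota(e)}.$$
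*Here $\iota$ ranges over injections $V(H)\to[n]$ sending the terminals to $u$ and $v$, and the weight $\psi$ is deterministic and bounded.*

The number of ends of $S$ is at most $\sum_x(\deg_Hx-2)_++2\,\mathrm{cc}(S)=O(\tau)$. So $S$ has $O(\tau)$ odd vertices. By Lemma 5, there are $(\log n)^{O(\tau)}$ diagrams with a given $\tau$, even if we also record a decomposition of $H$ into $O(1)$ paths.

**Lemma 8.** *Let $\bar g(S)=\max_{T\subseteq S}(g(S)-g(T))$. Every diagram matrix satisfies*

*(i) $\mathbb E\|M\|\le(\log n)^{O(\tau)}\,\mathrm{wt}(H)/\sqrt{\mathrm{wt}(S)}$;*

*(ii) $\mathbb E\|M\|\le(\log n)^{O(\tau)}\,n^{f/2}\alpha^{\bar g(S)/2}\,\mathrm{wt}(H)/\mathrm{wt}(S)$, if $S$ connects the terminals.*

*Proof.* Write $M_{uv}$ as a combination of the monomials $\xi_{S'}$, over the copies $S'$ of $S$ with terminals $u,v$. By Lemma 5(i) and (iii), the coefficients are at most $c_0=(\log n)^{O(\tau)}\mathrm{wt}(H)/\mathrm{wt}(S)$. By orthogonality, the expected squared Frobenius norm is at most $c_0^2\,2^{1+\nu(S)}\mathrm{wt}(S)$. This proves (i).

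For (ii), expand $\mathbb E\operatorname{tr}(MM^T)^q$ with $q=\lfloor\frac\zeta2\log n\rfloor$. A nonzero term consists of copies $S_1,\dots,S_{2q}$ that cover each edge of their union $U$ at least twice. All their terminals lie in one component of $U$. Each other component contains at least two of the $2qf$ components without a terminal, so $\mathrm{cc}(U)\le1+qf$. The following claim is proved afterwards.

**Claim 9.** $g(U)\le q\,\bar g(S)$.

Hence $\mathrm{wt}(U)\le n^{1+qf}\eta^{\nu(U)}\alpha^{q\bar g(S)}$, and Lemma 5 gives
$$\mathbb E\operatorname{tr}(MM^T)^q\le c_0^{2q}(\log n)^{O(q\tau)}n^{1+qf}\alpha^{q\bar g(S)}\sum_{\nu\ge0}\big(4^q(\log n)^{O(1)}\eta\big)^\nu .$$
The series is bounded and $n^{1/(2q)}=O(1)$. Taking $2q$-th roots proves (ii). □

*Proof (of Claim 9).* We follow the usual proof of Shearer's inequality. The function $g$ is submodular on edge sets, because $|T|-\nu(T)$ is the rank function of the graphic matroid. Let $T_0$ minimize $g$ over subsets of $U$. Then $g_0(T)=g(T\cup T_0)-g(T_0)$ is submodular and nonnegative.

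Let $U_i$ and $U_i'$ be the sets of edges covered at least once and at least twice by $S_1,\dots,S_i$. Then
$$g_0(U_{i-1})+g_0(S_i)\ge g_0(U_i)+g_0(U_{i-1}\cap S_i),\qquad g_0(U'_{i-1})+g_0(U_{i-1}\cap S_i)\ge g_0(U_i').$$
Summing over $i$ gives $2g_0(U)\le\sum_ig_0(S_i)$. Finally, $g(U)\le g_0(U)$ since $g(T_0)\le0$, and $g_0(S_i)\le g(S_i)-g(S_i\cap T_0)\le\bar g(S)$. □

### 2.3 Proof: The exponential formula

**Lemma 10.** *There is an event $\mathcal G$ of probability at least $1-n^{-2}$, on which (3) holds, such that for every integer $j\le L$,*
$$\mathbb E\big[1_{\mathcal G}\|F^{(j)}-e^{-\Lambda^{(j)}}\|\big]=\tilde O(\alpha^{L/2}).$$

*Proof.* Call a matrix *negligible* if its expected norm is $\tilde O(\alpha^{L/2})$.

Suppose an edge set $T$ connects two terminals, and $P\not\subseteq T$ is a path between them. Adding $P$ to $T$ raises the cycle rank, since the mod 2 sum of $P$ and a connecting path in $T$ is a new element of the cycle space. So if $H$ is a union of paths $P_i$ of length at most $L$ between the terminals, then for all $T\subseteq H$,
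$$g(H)\le g(T)\ \text{ if $T$ connects the terminals},\qquad g(H)\le g(T)+|P_i\setminus T|\ \text{ always}.\tag{4}$$
In particular $g(H)\le L$ and $\mathrm{wt}(H)\le n^2\eta^{\nu(H)}$.

Fix an integer $\nu_0>6/\zeta$. Let $\mathcal G$ be the event that (3) holds and that, for all $u\ne v$, the union of the $u$–$v$ paths of length at most $L$ in $G$ has cycle rank below $\nu_0$. If the second condition fails, at most $\nu_0+1$ of the paths already witness this. By Lemma 5, that has probability at most $\sum_{\nu\ge\nu_0}(\log n)^{O(\nu)}n^2\eta^\nu\le n^{-3}$.

Let $m_0=2^{\nu_0}$. For $u\ne v$, let $(N_m)_{uv}$ count the ordered $m$-tuples of distinct $u$–$v$ paths of length at most $j$ in $G$ whose union has cycle rank at most $m_0$. On $\mathcal G$ the rank condition is automatic, and there are at most $m_0$ paths by Lemma 5(ii). So inclusion–exclusion gives, off the diagonal,
$$F^{(j)}=1+\sum_{m=1}^{m_0}\frac{(-1)^m}{m!}N_m.$$
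On $\mathcal G$ the entries of $\Lambda=\Lambda^{(j)}$ are at most $n^{-\zeta/2}$ in absolute value. Thus the diagonal, and the Taylor remainder of $e^{-\Lambda}$ after degree $m_0$, have norm $O(1)$. It remains to show that $N_m-\Lambda^m$, with its diagonal removed, is negligible for $1\le m\le m_0$.

A *skeleton* $D$ is a diagram whose graph is given as the union of $m$ paths from the first terminal and $m$ paths from the second, and in which $S$ contains every edge that lies on only one of these $2m$ paths. Their lengths are $t_i,t_i'\in[0,L]$. The skeleton is *split* if $H$ consists of two disjoint trees and $f=0$.

Given integers $l_i\le j$ and $\mu_i\in\{\alpha,\beta\}$, put $r_i=l_i-t_i-t_i'$. Take the matrix of $D$ whose weight is the product over $i$ of the values of $\varphi_{\mu_i}$ at the last vertices of the two $i$-th paths. Multiply it by $\prod_i(\mu_i^{r_i}/n)$, and call the result $M(D,\vec l,\vec\mu)$. We have $2|H|-|S|\le\sum_i(t_i+t'_i)$, $\mathrm{cc}(S)\ge\mathrm{cc}(H)+f$ and $\nu(S)\le\nu(H)$. So Lemma 8(i) gives
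$$\mathbb E\|M(D,\vec l,\vec\mu)\|\le(\log n)^{O(\tau)}n^{(\mathrm{cc}(H)-\nu(H)-f)/2}\prod_i\lambda_i,\qquad\lambda_i=\frac{\alpha^{l_i/2}}n\Big(\frac{|\mu_i|}{\sqrt\alpha}\Big)^{r_i}.\tag{5}$$
The sum of $\lambda_i$ over $l_i\le j$ is $O(\eta)$, and the part with $r_i\le1$ is $O(\alpha^{L/2}/n)$. Therefore any family of split terms, each having some $r_i\le1$, has a negligible sum.

Let $\Sigma_m$ be the sum of the split terms with all $r_i\ge2$. The next two claims finish the proof.

**Claim 11.** *The off-diagonal part of $\Lambda^m-\Sigma_m$ is negligible.*

**Claim 12.** *$N_m-\Sigma_m$ is negligible.* □

*Proof (of Claim 11).* Expand $\Lambda^m_{uv}$ by Definition 4. For $k\ge2$,
$$\xi_e^k=(1+O(1/n))\,\xi_e+(1+O(1/n))\,p_e,$$
with deterministic coefficients. So $\Lambda^m$ is the sum of all the $M(D,\vec l,\vec\mu)$, with the weights changed by factors $1+\tilde O(1/n)$. By (5), this change is negligible for split skeletons.

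For any other skeleton, the exponent of $n$ in (5) is at most $\frac12\min(1,2-\nu(H)-f)$. These terms therefore total $\tilde O(n^{1/2}\eta)$, and $n^{1/2}\eta\le\alpha^{L/2}$. □

*Proof (of Claim 12).* Write each edge indicator as $\xi+p$. Then $N_m$ becomes a sum of diagram matrices with $H=P_1\cup\dots\cup P_m$ and $\nu(H)=O(1)$.

If $S$ connects the terminals, Lemma 8(ii) and (4) give the bound
$$(\log n)^{O(1+f)}n^{-f/2}\max_{T\subseteq S}\alpha^{(g(H)-g(S))/2+(g(H)-g(T))/2}\le(\log n)^{O(1+f)}n^{-f/2}\alpha^{L/2}.$$
These diagrams have a negligible sum. For the others we use Lemma 8(i), where
$$\mathrm{wt}(H)^2/\mathrm{wt}(S)\le n^{-f}\alpha^{g(H)+(g(H)-g(S))}.\tag{6}$$
By (4) this is at most $n^{1-f}\alpha^L$, which disposes of $f\ge1$. If some $P_i\cup P_k$ has cycle rank at least two, then $g(H)\le g(P_i\cup P_k)\le0$, and (6) is at most $\alpha^L$.

So assume that $f=0$ and that every union of two of the paths has cycle rank one. Any two paths then share an initial segment, a final segment, and no other vertex. The *head* of $P_i$ is the longest initial segment that it shares with another path, and its *tail* is the longest such final segment. For $m=1$ these are the terminals.

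The head and tail of $P_i$ are vertex-disjoint. Otherwise $P_i$ agrees with another path $P_k$ up to some vertex $x$, and with another path $P_{k'}$ from $x$ on. Then $x$ lies in the common initial or final segment of $P_k$ and $P_{k'}$. This forces $P_i=P_{k'}$ or $P_i=P_k$, a contradiction. Hence the heads form a left tree, the tails form a disjoint right tree, and $m$ internally disjoint middle parts join the two trees.

Suppose $S$ connects the first terminal to the right tree. Then it contains all of some $P_i$ except possibly its tail, of length $t$ say. By (4), $g(H)-g(S)\le t$. Also $g(H)\le L-t$: if $t>0$, apply (4) to the union of $P_i$ and a path sharing its tail. So (6) is at most $\alpha^L$. The symmetric case is the same.

In each remaining diagram, enlarge the two trees by the edges of $S$. They stay disjoint, and the portions of the $P_i$ inside them form a split skeleton. The rest of $P_i$ is a bridge of $r_i\ge1$ edges outside $S$. Conversely, a split skeleton and lengths $l_i\le j$ with all $r_i\ge2$ arise from exactly one such diagram.

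Sum over the interiors of the bridges using (1). This gives $\sum_{\vec\mu}M(D,\vec l,\vec\mu)$, with an error of expected norm $\tilde O(n^{-1/2}\cdot n\eta^m)$ by (5). The error is negligible, and so are the terms with some $r_i=1$. What is left is $\Sigma_m$. □

## 3 Reaching All Distances: Decoupling

From now on $\zeta$ is small. We write $\bar\zeta$ for any quantity that is $O(\zeta\log(1/\zeta))$, with a constant depending only on $a$ and $b$. Put
$$s=n^\zeta,\qquad s_1=s\log^2n,\qquad h_{\max}=\lceil2\log n/\log(1/\alpha_*)\rceil.$$
Two sets of size $s$ are typically closer than $L$. So we grow a ball around each vertex until its boundary has size $s$, and then apply Lemma 10 between the boundaries.

### 3.1 Stopped neighborhoods

Write $\mathcal B(u,r)$ and $\partial_r(u)$ for the ball and sphere of radius $r$ in $G$.

**Definition 13** (Stopped neighborhood). *Let $h_u$ be the least $r$ such that $|\partial_r(u)|\ge s$, or $\partial_r(u)=\emptyset$, or $r=h_{\max}$. Let $\mathcal B_u=\mathcal B(u,h_u)$ and $\omega_u=\partial_{h_u+1}(u)$. Let $T_u$ be the rooted labelled graph formed by the edges meeting $\mathcal B_u$.*

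- *$u$ is* regular *if $T_u$ is a tree, $|\partial_{h_u}(u)|\ge s$, $|\mathcal B_u|\le s_1$ and $s\le|\omega_u|\le s_1$.*
- *$u$ is* small *if $T_u$ is a tree and $\partial_{h_u}(u)=\emptyset$.*
- *Otherwise $u$ is* exceptional.

We compare $T_u$ with a branching process. Its root has a uniform label $\mathsf X$. Each individual has $\mathrm{Poi}(a/2)$ children with its own label and $\mathrm{Poi}(b/2)$ with the opposite label. Let $\mathsf T$ be its tree, stopped by the rule above.

Let $\mathsf Z_t$ and $\mathsf D_t$ be the size and the label sum of generation $t$. By the Poisson moment formulas, the $t$-th increment of the martingale $(\alpha^{-t}\mathsf Z_t,\beta^{-t}\mathsf D_t)$ has $L^4$ norm $O((\sqrt\alpha/|\beta|)^t)$. Its limit $(\mathsf W,\mathsf Y)$ satisfies
$$(\mathsf X,\mathsf W,\mathsf Y)\overset d=(-\mathsf X,\mathsf W,-\mathsf Y),\qquad\mathbb E[\mathsf X\mathsf Y\mid\mathsf W]=\mathsf W,\qquad\mathbb E\mathsf Y^2=\frac{\beta^2}{\beta^2-\alpha}.\tag{7}$$
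The second identity holds because, given the unlabelled tree, a label in generation $t$ has correlation $(\beta/\alpha)^t$ with $\mathsf X$. It is classical that $\mathsf W>0$ almost surely on survival, and that $\mathsf W$ has a continuous positive density $\rho$ on $(0,\infty)$ [3, Chapters I–II]. We also have
$$\pi_k:=\mathbb P[\mathsf Z_k=1]\asymp\alpha_*^k,\qquad\mathbb P[1\le\mathsf Z_k\le s]\le n^{\bar\zeta}\alpha_*^k.\tag{8}$$
Indeed, let $\mathsf f_k$ be the $k$-th iterate of $\mathsf f(x)=e^{\alpha(x-1)}$. The first probability equals $\mathsf f_k'(0)$, and the second is at most $4\mathsf f_k'(1-1/s)$. After $O(1)$ and $O(\log s)$ steps respectively, the orbits of $0$ and $1-1/s$ converge geometrically to the fixed point at which $\mathsf f'=\alpha_*$. The chain rule gives (8).

**Lemma 14.** *(i) With overwhelming probability, $|\mathcal B(x,r)|\le\alpha^r\log^2n$ for all $x$ and all $r\le h_{\max}+1$. On this event, called $\mathcal T$, each vertex belongs to at most $n^{\bar\zeta}$ of the graphs $T_u$.*

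*(ii) With high probability at most $n^{\bar\zeta}$ vertices are exceptional.*

*(iii) Let $\Psi$ be a function of rooted labelled graphs that vanishes on exceptional ones, with $|\Psi|\le1$. Then*
$$\mathbb E\Big(\sum_u\Psi(T_u)-n\,\mathbb E\Psi(\mathsf T)\Big)^2\le n^{\bar\zeta}\big(1+n\,\mathbb P[\Psi(\mathsf T)\ne0]\big).$$

*Proof.* (i) The growth bound is standard [7]. Given balanced labels and the earlier spheres, $\mathbb Ee^{\lambda|\partial_{r+1}|}\le\exp(\bar\alpha(e^\lambda-1)|\partial_r|)$, where $\bar\alpha=\alpha+\tilde O(n^{-1/2})$. Iterating gives $\mathbb E\exp(\lambda_0|\partial_r|/\bar\alpha^r)=O(1)$ for a small constant $\lambda_0$, which suffices.

On $\mathcal T$, each $T_u$ has at most $s^2$ vertices. Fix $x$. Let $Q_r$ be the set of $u$ with $d(u,x)\le r$ and $|\mathcal B(u,d(u,x))|\le s^2$. If $x\in T_u$, then $u\in Q_{h_{\max}+1}$.

For $u\in Q_{2r}\setminus Q_r$, let $z$ be the vertex at distance $r$ from $x$ on a geodesic to $u$. Then $u\in\mathcal B(z,r)\subseteq\mathcal B(u,d(u,x))$, so $z\in Q_r$. Hence $|Q_{2r}|\le2s^2|Q_r|$. Starting from $r=\lceil\log_\alpha s\rceil$, we reach $h_{\max}+1$ after $O(\log(1/\zeta))$ doublings.

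(ii) We compare probabilities of individual trees, as in [16]. For a regular or small tree $T$,
$$\mathbb P[T_u\cong T]=(1+O(s_1^2/n))\,\mathbb P[\mathsf T\cong T].\tag{9}$$
To see this, count the placements of $T$ in $[n]$. Averaged over the labels outside a placement, the probability that no further edge meets its ball $\mathcal B$ is $(1+O(s_1^2/n))e^{-\alpha|\mathcal B|}$. By (8) and Poisson tail bounds, $\mathsf T$ is exceptional with probability at most $n^{-3/2}$. So the expected number of exceptional vertices is $O(s_1^2)$.

(iii) The same count shows that $T_u$ and $T_v$ are disjoint copies of $T$ and $T'$ with probability $(1+O(s_1^2/n))\mathbb P[\mathsf T\cong T]\mathbb P[\mathsf T\cong T']$. On $\mathcal T$, each $T_u$ meets at most $n^{\bar\zeta}$ others. Expanding the square gives the bound. □

### 3.2 The decoupling lemma

We use three known results.

**Fact 15.** *(i) (Matrix Chernoff bound [18, Theorem 5.1.1].) If $z_i$ are independent random vectors in $\mathbb R^N$ with $\|z_i\|^2\le R$, then $\mathbb E\|\sum z_iz_i^T\|\le2\|\sum\mathbb Ez_iz_i^T\|+R\log N$.*

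*(ii) (A consequence of Håstad's switching lemma [13, Section 4.4].) A DNF formula of width $w$ in uniform random bits is within $L^2$ distance $\delta$ of a polynomial of degree $O(w\log(1/\delta))$.*

*(iii) (A. Markov's inequality.) A real polynomial $Q$ of degree $d$ satisfies $\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|$. By duality, the same holds when its coefficients lie in a normed space.*

Let $\tilde G$ be an independent copy of $G$ with the same labels. For $R\subseteq[n]$, let $G^R$ agree with $\tilde G$ on the pairs meeting $R$, and with $G$ on all other pairs. Fix a smooth function $\mathrm e$, bounded along with each of its derivatives, that equals $e^{-x}$ for $x\ge-1$.

Fix $j\le L$. For a graph $G'$ and sets $\omega,\omega'$ with sizes in $[s,s_1]$, define
$$\mathcal E(G';\omega,\omega')=1(d_{G'}(\omega,\omega')>j)-\mathrm e\Big(\sum_{x\in\omega,\,y\in\omega'}\Lambda^{(j)}_{xy}\Big),$$
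where $\Lambda^{(j)}$ is computed in $G'$. Set $\mathcal E=0$ for other sizes.

For $\mathcal U\subseteq[n]$, let $R=\bigcup_{u\in\mathcal U}\mathcal B_u$. Call $u\in\mathcal U$ *isolated* if $|\mathcal B_u|\le s_1$ and $\mathcal B_u$ meets no other $\mathcal B_v$ with $v\in\mathcal U$. For distinct isolated $u,v$, let
$$M^{\mathcal U}_{uv}=\mathcal E(G^R;\omega_u\setminus R,\omega_v\setminus R).$$
All other entries of $M^{\mathcal U}$ are zero.

**Lemma 16.** *The matrix $M^\circ_{uv}=M^{\{u,v\}}_{uv}$ satisfies $\mathbb E[1_{\mathcal T}\|M^\circ\|]\le n^{1/2+\bar\zeta}$.*

The entries of $M^{\mathcal U}$ share one resampled graph, which makes its norm easy to bound. The entries of $M^\circ$ are much closer to the true distances. We pass from the first matrix to the second by interpolation, an idea that O'Donnell and Zhao [15] used to decouple low-degree polynomials.

*Proof.* Fix $\mathcal U$. Find its balls by breadth-first search, querying only the pairs that meet some $\mathcal B(u,h_u-1)$. Pairs outside $R$ are not queried. For isolated $u$, neither are the pairs between $\partial_{h_u}(u)$ and the complement of $R$. So, given the search:

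- $G^R$ has the law of $G$.
- The sets $\omega_u\setminus R$, for isolated $u$, are independent of $G^R$ and of one another.
- Each of these sets contains the vertices $x$ independently, with probabilities $q_x\le2\alpha s_1/n$.

We need two claims, which are proved below.

**Claim 17.** *For every $\mathcal U$, $\mathbb E\|M^{\mathcal U}\|\le n^{1/2+\bar\zeta}$.*

**Claim 18.** *For fixed $\omega,\omega'$, the variable $\mathcal E(G;\omega,\omega')$ is within $L^2$ distance $1/n$ of a polynomial of degree $O(\log^3n)$ in the edge indicators.*

Define $P^{\mathcal U}$ and $P^\circ$ like $M^{\mathcal U}$ and $M^\circ$, with these polynomials in place of $\mathcal E$. By the independence above, each entry changes by at most $1/n$ in $L^2$. So each matrix changes by at most $1$ in expected Frobenius norm.

Now put each vertex in $\mathcal U$ independently with probability $t\in[0,1]$, and let
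$$Q(t)=1_{\mathcal T}\,\mathbb E[P^{\mathcal U}\mid G,\tilde G].$$
Claim 17 gives $\mathbb E\|Q(t)\|\le n^{1/2+\bar\zeta}$ for all $t$.

Fix $G\in\mathcal T$ and $\tilde G$. By Lemma 14(i), each edge indicator of $G^R$ depends on at most $n^{\bar\zeta}$ of the variables $1(v\in\mathcal U)$. The same holds for each set $\omega_u\setminus R$, and for the event that $u$ is isolated. Hence $Q$ is a polynomial in $t$ of degree at most $n^{\bar\zeta}$.

The $(u,v)$ entry of $P^{\mathcal U}$ vanishes unless $u,v\in\mathcal U$. So the coefficient of $t^2$ in $Q$ is exactly $1_{\mathcal T}P^\circ$. Applying Fact 15(iii) twice, in the norm $\mathbb E\|\cdot\|$, proves the lemma. □

*Proof (of Claim 17).* Condition on the search and on $G^R$. We may assume $G^R\in\mathcal G$, since $\|M^{\mathcal U}\|=O(n)$ always. Write $F=F^{(j)}$ and $K=e^{-\Lambda^{(j)}}$, both computed in $G^R$. Let $\mathcal L_u$ be the law of $\omega_u\setminus R$.

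We first show that the kernel $\mathcal E$, as an operator from $L^2(\mathcal L_v)$ to $L^2(\mathcal L_u)$, has norm at most
$$\delta=O(s_1^2\|F-K\|/n).\tag{10}$$
This is a version of the counting lemma for dense graphs [9]. By (3), $\Lambda^{(j)}_{xy}\ge-s_1^{-2}$ when $\zeta$ is small. Put $K^z=zF+(1-z)K$. For sets of the allowed sizes,
$$\mathcal E=\prod_{\omega\times\omega'}F_{xy}-\prod_{\omega\times\omega'}K_{xy}=\int_0^1\sum_{x\in\omega,\,y\in\omega'}(F-K)_{xy}\prod_{(x',y')\ne(x,y)}K^z_{x'y'}\,dz.$$
Once $\omega\setminus x$ and $\omega'\setminus y$ are fixed, the last product is a constant times a function of $x$ times a function of $y$. All three factors lie in $[0,e]$.

Let $\psi,\psi'$ be test functions supported on sets of the allowed sizes, and put $r_x=q_x/(1-q_x)$. To both $\omega$ and $\omega'$, apply the identity
$$\mathbb E\sum_{x\in\omega}\Phi(x,\omega\setminus x)=\mathbb E\sum_{x\notin\omega}r_x\Phi(x,\omega).$$
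It gives
$$|\mathbb E\,\psi(\omega)\,\mathcal E\,\psi'(\omega')|\le e^3\|F-K\|\;\mathbb E\|\hat\psi\|\;\mathbb E\|\hat\psi'\|,\qquad\hat\psi_x=r_x1(x\notin\omega)\psi(\omega\cup x),$$
with $\hat\psi'$ defined likewise. By the same identity,
$$\mathbb E\|\hat\psi\|^2\le\max_xr_x\cdot\mathbb E[|\omega|\psi(\omega)^2]=O(s_1^2/n)\,\mathbb E\psi^2.$$
This proves (10).

A matrix with zero diagonal is four times the average of its restrictions to $I\times I^c$, over uniform subsets $I$. So it suffices to bound such a restriction $M$, with $I$ a set of isolated vertices. Given the column sets, its rows are independent and have squared norm $O(n)$. The sum of their second-moment matrices is the Gram matrix of the vectors
$$z_v=\mathcal E(G^R;\,\cdot\,,\omega_v\setminus R)\in L^2\Big(\sum_{u\in I}\mathcal L_u\Big).$$
The norm of this Gram matrix is $\|\sum_vz_vz_v^T\|$. The $z_v$ are independent, have squared norm $O(n)$, and lie in a space of dimension at most $(n+1)^{s_1}$. By (10), $\|\sum_v\mathbb Ez_vz_v^T\|\le n^2\delta^2$.

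Two applications of Fact 15(i) now give $\mathbb E\|M\|^2=O(n^2\delta^2+ns_1\log n)$. Take square roots and average over $G^R$ using Lemma 10. □

*Proof (of Claim 18).* The event $d_G(\omega,\omega')\le j$ is a DNF of width at most $L$ in the edges. Generate each edge by thresholding a uniform number in $[0,1]$, and keep $\lceil10\log_2n\rceil$ binary digits of each number. The truncation changes the graph with probability at most $n^{-8}$, and it gives a DNF of width $O(\log^2n)$ in uniform bits. Apply Fact 15(ii) with $\delta=n^{-2}$, and then take the conditional expectation given $G$. The last step increases neither the degree nor the error.

For the second term of $\mathcal E$, write $Z$ for the argument of $\mathrm e$, and let $z_0=[\alpha]_j|\omega||\omega'|/n$. By (2), for each fixed $q$,
$$\|Z-z_0\|_q=\tilde O(z_0s^{-1/2}+s^2n^{\theta-1})=\tilde O((1+z_0)s^{-1/2}).$$
If $z_0>s^{1/4}$, then $\|\mathrm e(Z)\|_2\le n^{-2}$. Otherwise, a Taylor polynomial of $\mathrm e$ at $z_0$ of large fixed degree has $L^2$ error at most $n^{-2}$. Since $Z$ has degree at most $2L$ in the edges, the claim follows. □

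### 3.3 Proof: The exponential formula for every $l$

For regular $u$, define
$$\hat W_u=\alpha^{-h_u-1}W(\omega_u),\qquad\hat Y_u=\beta^{-h_u-1}Y(\omega_u),$$
with $W,Y$ computed in $G^{\mathcal B_u}$. Set $\hat W_u=\hat Y_u=0$ for all other $u$.

Given the pairs of $G$ that meet $\mathcal B_u$, the graph $G^{\mathcal B_u}$ has the law of $G$. Fix $\theta'\in(\frac12,\theta)$. By (2), with overwhelming probability every regular $u$ satisfies
$$W(\omega_u)=|\omega_u|+O(s^{\theta'}),\qquad Y(\omega_u)=X(\omega_u)+O(s^{\theta'}).\tag{11}$$
In particular $\hat W_u\ge0$ and $|\hat Y_u|\le s\hat W_u^\theta$ for all $u$. For a given $l$, put
$$x_{uv}=\frac{[\alpha]_l}n\hat W_u\hat W_v,\qquad y_{uv}=\frac{[\beta]_l}n\hat Y_u\hat Y_v,\qquad K^{(l)}_{uv}=e^{-x_{uv}-y_{uv}}.$$
Uniformly in $l$,
$$|y_{uv}|\le\sigma x_{uv}^\theta,\qquad\text{where }\sigma=O(s^2n^{\theta-1})=o(1).\tag{12}$$

**Theorem 19.** *With high probability, $\|F^{(l)}-K^{(l)}\|\le n^{1/2+\bar\zeta}$ for all $l\ge0$ simultaneously.*

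*Proof.* The entries of the difference are bounded. By Lemma 14(ii), its exceptional rows and columns have Frobenius norm at most $n^{1/2+\bar\zeta}$. In the row or column of a small vertex, it is supported on a component of size at most $s_1$. So we may restrict to regular vertices.

For $-2h_{\max}-2\le j\le L$, let
$$E^{(j)}_{uv}=\big(F^{(l)}-K^{(l)}\big)_{uv}\quad\text{with }l=j+h_u+h_v+2.$$
We compare $E^{(j)}$ with $M^\circ$. By (12), we may use $\mathrm e$ in place of the exponential in $K^{(l)}$. On $\mathcal T$, each row has at most $n^{\bar\zeta}$ entries for which $T_u$ meets $T_v$, so these entries contribute norm at most $n^{\bar\zeta}$. Consider the event that $u,v$ are regular and $T_u,T_v$ are disjoint, and put $R=\mathcal B_u\cup\mathcal B_v$.

*The indicators.* We have $d_G(u,v)=h_u+h_v+2+d_{G-R}(\omega_u,\omega_v)$. So the indicators in $E^{(j)}_{uv}$ and $M^\circ_{uv}$ differ only if $G^R$ has a path of length at most $L$ from $\omega_u$ to $\omega_v$ through $R$. Given the pairs of $G$ meeting $R$, the expected number of such paths is $\tilde O(s_1^3\alpha^L/n^2)\le n^{-1+\bar\zeta}$, by (1).

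*The exponentials.* We must compare $W(\omega_u)$ in $G^{\mathcal B_u}$ and in $G^R$. We use the hybrid argument of [14]. List $\mathcal B_v$ in breadth-first order $z_1,z_2,\dots$, and let $R_i=\mathcal B_u\cup\{z_1,\dots,z_i\}$.

The pairs of $G$ meeting $R_{i-1}$ determine $\omega_u$ and $z_i$. Given those pairs, $G^{R_{i-1}}$ and $G^{R_i}$ both have the law of $G$, and they agree away from $z_i$. If $z_i\notin\omega_u$, Lemma 6(iii) shows that this step changes $W(\omega_u)$ by $O(s_1n^{-1/2})$ in $L^2$. There are at most $s_1$ steps. The same applies to $Y$, and with $u,v$ exchanged. All these sums are $O(s_1)$ with overwhelming probability, and $\mathrm e$ is bounded and Lipschitz.

On our event, therefore, $E^{(j)}_{uv}-M^\circ_{uv}$ has $L^2$ norm at most $n^{-1/2+\bar\zeta}$. Bound the difference by its Frobenius norm and apply Lemma 16. With high probability, $\|E^{(j)}\|\le n^{1/2+\bar\zeta}$ for all $O(\log n)$ values of $j$.

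Define $E^{(j)}$ by the same formula for $j>L$. For $j\ge L$, (11) gives $x_{uv}=\Omega(\eta s^2)=\Omega(s)$, so the exponential part of $E^{(j)}$ is entrywise $e^{-\Omega(s)}$. The indicator part thus has norm at most $n^{1/2+\bar\zeta}$ at $j=L$. It is nonnegative and entrywise decreasing in $j$, so the bound holds for every $j>L$ too.

Finally, split $F^{(l)}-K^{(l)}$ into $O(\log^2n)$ blocks according to $(h_u,h_v)$. Each block is a submatrix of some $E^{(j)}$. □

## 4 Locating the Communities

### 4.1 Test vectors

When $l$ exceeds the typical distance by $k$, a typical vertex is at distance $l$ mostly from vertices whose neighborhoods grow with a delay of about $k$. We build test vectors on such vertices.

Let $I_k$ be the set of regular $v$ with $h_v>k$ and $|\partial_k(v)|=1$. Thus $I_0$ consists of all regular vertices. For $v\in I_k$, let $X'_v$ be the label of the vertex in $\partial_k(v)$, and put $W'_v=\alpha^k\hat W_v$ and $Y'_v=\beta^k\hat Y_v$. Call a function $\psi$ on $\{\pm1\}\times\mathbb R^2$ *admissible* if
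$$\psi(x,0)=0,\qquad|\psi(x,z)-\psi(x,z')|\le(1+|z|+|z'|)|z-z'|.$$

**Lemma 20.** *There is $\delta\in(0,\zeta)$ with the following property. Suppose $\pi_k\ge n^{1-2\theta}$. For any prescribed family of at most $n^\delta$ admissible functions, with high probability all of them satisfy*
$$\frac1{n\pi_k}\sum_{v\in I_k}\psi(X'_v,W'_v,Y'_v)=\mathbb E\psi(\mathsf X,\mathsf W,\mathsf Y)+O(n^{-\delta}).$$
*Moreover, $\|\hat W-W^*\|+\|\hat Y-Y^*\|=o(\sqrt n)$ with high probability.*

*Proof.* Let $\bar z_v=(\alpha^{k-h_v-1}|\omega_v|,\ \beta^{k-h_v-1}X(\omega_v))$ for $v\in I_k$, and $\bar z_v=0$ otherwise. This is a function of $T_v$, bounded by $2s_1$. The growth bound at the vertex of $\partial_k(v)$ gives $\alpha^{h_v-k}\ge s/\log^2n$. So (11) yields $|(W'_v,Y'_v)-\bar z_v|=\tilde O(s^{\theta'-\theta})$.

We have $n\pi_k\ge n^{2-2\theta}$. By Lemma 14(iii), the normalized sums over $I_k$ of $\psi(X'_v,\bar z_v)$ and of $1+|\bar z_v|$ differ from their branching process values by at most $n^{\bar\zeta-(1-\theta)}$ in $L^2$. This permits a union bound over the family.

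Now condition the branching process on $\mathsf Z_k=1$. The descendants of that individual form a fresh copy of the process. With conditional probability $1-O(n^{-1/2})$, the tree $\mathsf T$ is not exceptional and no generation before $k$ reaches size $s$. In that case, either the copy dies out and $\bar z=0$ equals its martingale limit, or $\bar z$ is the value of its martingale one step after its size first reaches $s$. By Markov's inequality, that time is at least $\frac12\log_\alpha s$ with probability $1-O(s^{-1/2})$. The $L^4$ bound on the increments now puts $\bar z$ within $s^{-\Omega(1)}$ of the limit in $L^2$. This proves the first statement.

For the second, take $k=0$ and $h=\lfloor\frac12\log_\alpha s\rfloor$. By Section 2.1, we may replace $(W^*,Y^*)$ with $(\alpha^{-h}B^{(h)}\vec1,\beta^{-h}B^{(h)}X)$. On $\mathcal T$, the entry of this pair at a non-exceptional $v$ is the martingale of $T_v$ at time $h$. Apply the preceding argument to its squared distance from $\bar z_v$. By Lemmas 6 and 14(ii), exceptional vertices contribute at most $n^{\bar\zeta}$. □

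Taking $k=0$, the empirical law of $(X_u,\hat W_u,\hat Y_u)$ converges in probability to the law of $(\mathsf X,\mathsf W,\mathsf Y)$, weakly and with second moments. The same then holds for $(W^*,Y^*)$, and for $(W,Y)$ with any $\zeta\in(0,1)$.

The part of $K^{(l)}$ that depends only on $\hat W$ is polynomially larger than the community signal, so a test vector must cancel it very accurately. We arrange this by making many moments vanish on a short interval.

Let $\Delta=n^{-\delta/10}$ and $\chi(z)=(1-|z|)_+$. Call $\gamma(x,y)$ *odd* if it is bounded, Lipschitz in $y$, and satisfies $\gamma(-x,-y)=-\gamma(x,y)$.

**Lemma 21.** *Fix $R>1$ and an odd $\gamma$, and suppose $\pi_k\ge n^{1-2\theta}$. Put $m=n\pi_k\Delta$. For $w\in[1/R,R]$, write $z_v=(W'_v-w)/\Delta$. With high probability there is a vector $\phi$ supported on $I_k$, with*
$$\phi_v=\big(\gamma(X'_v,Y'_v)+O(\Delta^8)\big)\chi(z_v),$$
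*such that $\sum_v\phi_v=0$ and*
$$\sup_{\lambda\ge0}\Big|\sum_v\phi_ve^{-\lambda W'_v}\Big|=O(n^{-2}).$$
*Also $\sum_{I_k}\chi(z_v)=(\rho(w)+o(1))m$. These statements hold simultaneously for any $O(1/\Delta)$ prescribed values of $w$.*

*Proof.* Fix an integer $r$ with $\Delta^r\le n^{-3}$. For $i\le2r$, the functions $\chi(z)z^i$ and $\gamma\chi(z)z^i$ are $O(1/\Delta)$ times admissible functions of $(X',W',Y')$. Lemma 20, the continuity of $\rho$ and the symmetry in (7) give
$$\frac1m\sum_{I_k}\chi(z_v)z_v^i=\rho(w)\int\chi(z)z^i\,dz+o(1),\qquad\frac1m\sum_{I_k}\gamma(X'_v,Y'_v)\chi(z_v)z_v^i=O(\Delta^8).$$
The matrix $(\int\chi z^{i+i'})_{0\le i,i'<r}$ is positive definite. Hence there is a polynomial $P$ of degree less than $r$, with coefficients $O(\Delta^8)$, for which $\phi_v=(\gamma(X'_v,Y'_v)-P(z_v))\chi(z_v)$ is orthogonal to every polynomial in $W'$ of degree less than $r$.

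The $r$-th derivative of $t\mapsto e^{-\lambda t}$ is bounded on $t\ge1/(2R)$, uniformly in $\lambda\ge0$. By Taylor's theorem, the supremum is $O(\Delta^rm)=O(n^{-2})$. □

### 4.2 Proof: The spectrum for every $c$

**Theorem 22.** *Let $G\sim\mathsf{SSBM}(n,a/n,b/n)$ with $a,b>0$ and $\beta^2>\alpha$. Fix $c>0$ and $\varepsilon>0$, let $l=\lfloor c\log_\alpha n\rfloor$, and let $M$ be $C^{(l)}$ or $A^{(l)}$. Write $\mathcal V(x)$ for the span of the eigenvectors of $M$ whose eigenvalues have absolute value at least $n^x$. With $\kappa_0,\kappa,c^*$ as in Section 1.3, the following hold with high probability:*

1. *$\dim\mathcal V(\kappa_0+\varepsilon)=O(\log^4n)$. For $c<1$, this dimension is $O(1)$.*
2. *If $c<c^*$, then $W^*$ and $Y^*$, which have norm $\Theta(\sqrt n)$, lie within $o(\sqrt n)$ of $\mathcal V(\kappa-\varepsilon)$.*
3. *The projections of $X$ and $Y^*$ on $\mathcal V(\max(\kappa,\kappa_0)+\varepsilon)$ have norm $o(\sqrt n)$. In particular, if $c\ge c^*$, then $X$ is asymptotically orthogonal to $\mathcal V(\frac12+\varepsilon)$.*

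*Proof.* For any vector $\phi$, the spectral theorem gives
$$\operatorname{dist}(M\phi,\mathcal V(x))\le n^x\|\phi\|,\qquad\|\operatorname{proj}_{\mathcal V(x)}\phi\|\le n^{-x}\|M\phi\|.\tag{13}$$
Also $A^{(l)}=\vec1\vec1^T-F^{(l)}$ and $C^{(l)}=F^{(l-1)}-F^{(l)}$.

**The case $c\ge1$.** Take $\zeta$ small in terms of $a,b,c,\varepsilon$. Let $\hat M$ be obtained from $M$ by replacing $F$ with $K$. By Theorem 19, $\|M-\hat M\|\le n^{1/2+\bar\zeta}$. Put $l_0=\lfloor\log_\alpha n\rfloor$ and $k=l-l_0$. By (8), $n^\kappa\asymp n^\theta\sqrt{\pi_k}$. By (12), each entry of $K^{(l)}$ or $K^{(l-1)}$ satisfies
$$e^{-x-y}=e^{-x}+O(\sigma e^{-x/2}),\qquad e^{-x-y}=e^{-x}-ye^{-x}+O(\sigma^2).\tag{14}$$

*Item 1.* Sort the regular vertices into $O(\log n)$ classes, within each of which $\hat W$ varies by a factor of at most two. The other vertices form one more class. On each of the $O(\log^2n)$ blocks, either $x_{uv}\ge6\log n$ throughout, or $|x_{uv}+y_{uv}|\le25\log n$ throughout.

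In the first case, approximate $K^{(l)}$ by zero. In the second, approximate it by a Taylor polynomial of degree $O(\log n)$ in $x_{uv}+y_{uv}$, which has rank $O(\log^2n)$. The entrywise error is at most $n^{-2}$. So $M$ is within $n^{1/2+\bar\zeta}$ of a matrix of rank $O(\log^4n)$, and item 1 follows.

*Item 2.* Here $\kappa>\frac12$, so $\pi_k\ge n^{1-2\theta}$. Fix $w>0$, and take $\phi$ from Lemma 21 with $\gamma(x,y)=x$. Then $\|\phi\|^2=O(m)$ and $\sum_v|\phi_v|=O(m)$. Lemma 20 and Cauchy–Schwarz give $\sum_v|Y'_v|\chi(z_v)=O(m\Delta^{-1/2})$. Lemma 20 and (7) give
$$\sum_vX'_vY'_v\chi(z_v)=(w\rho(w)+o(1))m.$$
On the support of $\phi$ we have $e^{-\lambda W'_v}=e^{-\lambda w}+O(\Delta)$, uniformly in $\lambda\ge0$. Hence, also uniformly,
$$\sum_v\phi_vY'_ve^{-\lambda W'_v}=mw\rho(w)\big(e^{-\lambda w}+o(1)\big).$$

Apply the second expansion in (14). By Lemma 21, its term $e^{-x}$ contributes $O(n^{-2})$ to each coordinate of $\hat M\phi$. Therefore
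$$(\hat M\phi)_u=\frac{[\beta]_{l_0}}n\,mw\rho(w)\,\hat Y_u\big(\Phi(w\hat W_u)+o(1)\big)+O(\sigma^2m+n^{-2}).\tag{15}$$
Here, with $\lambda_0=[\alpha]_{l_0}/n\asymp1$,
$$\Phi(t)=e^{-\lambda_0t}\ \text{ for }A^{(l)},\qquad\Phi(t)=e^{-\lambda_0t}-\beta^{-1}e^{-\lambda_0t/\alpha}\ \text{ for }C^{(l)}.$$

The prefactor in (15) has size $n^{\theta-1}m$, which dominates the error term. Multiplied by $\sqrt n$, it has size $n^\kappa\Delta^{1/2}\sqrt m$. For small $\zeta$, this dominates both $\|M-\hat M\|\|\phi\|$ and $n^{\kappa-\varepsilon}\|\phi\|$. By (13), the vector $(\hat Y_u\Phi(w\hat W_u))_u$ lies within $o(\sqrt n)$ of $\mathcal V(\kappa-\varepsilon)$.

Now $\Phi(0)$ is a nonzero constant, and
$$\frac1n\sum_u\hat Y_u^2\big(\Phi(w\hat W_u)-\Phi(0)\big)^2=O\big(\mathbb E[\mathsf Y^2\min(1,w\mathsf W)]\big)+o(1).$$
Letting $w\to0$ after $n\to\infty$ proves item 2 for $Y^*$.

For $W^*$, use $\phi_v=\chi(z_v)$ on $I_k$. By (14), $(\hat M\phi)_u=m\rho(w)(\Phi_0(w\hat W_u)+o(1))$, where $\Phi_0(t)$ is $1-e^{-\lambda_0t}$ or $e^{-\lambda_0t/\alpha}-e^{-\lambda_0t}$. This prefactor is larger than the previous one, so (13) applies again. Divide by $w$ and let $w\to0$, using $\Phi_0'(0)\asymp1$ and $\Phi_0(t)=O(t)$.

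*Item 3.* It suffices to treat the vectors $(\gamma(X_u,\hat Y_u))_u$ with $\gamma$ odd. These include $X$, and they approximate $\hat Y$ by truncation.

Apply Lemma 21 on $I_0$ for all $w\in\Delta\mathbb Z\cap[1/R,R]$, and add the resulting vectors. Extend the sum by $\gamma(X_u,0)$ on non-regular vertices, and call it $\phi$. The functions $\chi$ add up to one when $\hat W_v\in[1/R+\Delta,R-\Delta]$. By Lemma 14(iii), the fraction of regular vertices tends to $\mathbb P[\mathsf W>0]$. So $\|\phi-\gamma(X,\hat Y)\|/\sqrt n\to0$ as $n\to\infty$ and then $R\to\infty$.

The non-regular rows and columns of $\hat M$ vanish. Let $u$ be regular. For regular $v$ in the support of $\phi$, (11) gives $x_{uv}=\Omega(s\alpha^{k-h_u})$. By Lemma 21 and the first expansion in (14),
$$|(\hat M\phi)_u|=O(1/n)\ \text{ if }h_u\le k,\qquad|(\hat M\phi)_u|=O(\sigma n)\ \text{ otherwise}.$$
By (8), (9) and Markov's inequality, with high probability at most $n^{1+\bar\zeta}\alpha_*^k$ regular vertices have $h_u>k$. Thus
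$$\|M\phi\|\le\big(n^{\kappa+\bar\zeta}+n^{1/2+\bar\zeta}\big)\sqrt n,$$
and (13) gives item 3.

**The case $c<1$.** Apply Lemma 10 with $\zeta=1-c$, so that $L=l$, and truncate the exponentials at degree $m_0$. This approximates $M$ to within $\tilde O(\alpha^{l/2})$ by a matrix of bounded rank, which proves item 1. Collecting terms and using (3),
$$M=M_0+\frac\lambda nYY^T+E,\qquad|\lambda|\asymp|\beta|^l\asymp n^\kappa,\qquad\|E\|=o(|\beta|^l).$$
Here $(M_0)_{uv}$ is a polynomial in $W_uW_v$ of degree at most $m_0$. Its linear term has norm $\Theta(\alpha^l)$ and dominates the rest of $M$, so the top eigenvector aligns with $W$.

Take a continuous, compactly supported $\chi_R:\mathbb R\to[0,1]$ equal to one on $[-R,R]$. For odd $\gamma$, choose a polynomial $P$ of degree at most $m_0$ such that
$$\phi_u=(\gamma(X_u,Y_u)-P(W_u))\chi_R(W_u)$$
is orthogonal to all polynomials in $W$ of degree at most $m_0$. The matrix $(\mathbb E[\chi_R(\mathsf W)\mathsf W^{i+i'}])_{i,i'}$ is positive definite. So by (7) and the convergence of the empirical law, $P$ exists and has coefficients $o(1)$. Then $M_0\phi=0$, and
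$$\Big\|M\phi-\frac{\lambda\langle Y,\phi\rangle}nY\Big\|=o(n^\kappa\sqrt n).$$
Letting $R\to\infty$ and using (13) gives item 3. For $\gamma(x,y)=x$, we have $\langle Y,\phi\rangle/n\to\mathbb E[\mathsf W\chi_R(\mathsf W)]>0$, and (13) gives item 2. □

For $c<1/4$, the nonlinear terms in Lemma 10 are smaller than $\alpha^{l/2}$. Only the two asymptotically orthogonal directions $W$ and $Y$ remain, and we recover [5, Theorem 15] for $a,b>0$.

Theorem 19 and the proof of item 1 hold for all $l$ at once, and every component has diameter $O(\log n)$ with high probability [6]. It follows that the shortest-path matrix $\sum_llC^{(l)}$, which underlies the clustering method of [4], has only $O(\log^5n)$ eigenvalues above $n^{1/2+\varepsilon}$ in absolute value.

### 4.3 Consequence for weak recovery

A few revealed labels are enough to find the useful direction in the leading eigenspace.

**Corollary 23.** *Let $c<c^*$. Suppose we are given orthonormal eigenvectors for the $\lceil\log^5n\rceil$ eigenvalues of $M$ of largest absolute value, and the labels of $N=\lceil\log^6n\rceil$ independent uniform vertices. From these alone we can, in polynomial time and with high probability, correctly label a fraction at least*
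$$1-\frac{\alpha}{2\beta^2}-o(1)>\frac12$$
*of the vertices.*

*Proof.* Let $\Pi$ project on the given eigenvectors. Items 1 and 2 of Theorem 22, together with (7), give
$$\|\Pi X\|^2\ge\frac{\langle X,Y^*\rangle^2}{\|Y^*\|^2}-o(n)=\Big(1-\frac\alpha{\beta^2}-o(1)\Big)n.$$
For the revealed vertices $u_i$, let $z=\frac nN\sum_iX_{u_i}\Pi e_{u_i}$. Given $G$ and $X$, this has mean $\Pi X$ and total variance at most $n\operatorname{tr}\Pi/N=o(n)$.

We round at random, as in [7]. Choose the $\hat X_u\in\{\pm1\}$ independently, with mean $2z_u$ truncated to $[-1,1]$. The truncation changes $2z_u$ by at most $z_u^2$. So with high probability
$$\langle X,\hat X\rangle\ge2\langle X,z\rangle-\|z\|^2-o(n)=\|\Pi X\|^2-o(n).$$
The fraction of correct labels is $\frac12+\langle X,\hat X\rangle/(2n)$. □
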